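# In Large Markets, Memoryless Logit Is the Only Continuous, Informative Choice Rule That Makes Better Representations Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

A richer data representation cannot hurt a model-provider that minimizes risk on its own. Jagadeesan, Jordan, Steinhardt and Haghtalab showed that it can hurt users when providers compete for market share. We determine which models of user choice are immune to this effect. We consider every choice rule that depends continuously on the reputation-weighted distribution of losses offered to a user and that sometimes beats a blind choice. The worst-case harm over all tasks vanishes in large markets for exactly one family: logit choice with an exponentially distributed inverse temperature, which we call *memoryless logit*.

Under this rule, for any function class, any loss in $[0,1]$ and any reputations, the social loss at every equilibrium is within an explicit factor of the least loss attainable under the rule. The factor tends to one as the largest reputation tends to zero. Under every other rule, there is a fixed task on which a refinement lowers the Bayes risk and raises the social loss by a constant, at some equilibria of every large market with equal reputations. For ordinary logit this happens at all equilibria.

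For $0$–$1$ losses and $m$ equally reputed providers, we also show that no informative rule is exactly safe. Memoryless logit with mean inverse temperature $1/c>1$ has worst-case harm $m^{-c+o(1)}$, and no equally accurate rule has a better exponent.

## 1 Introduction

The case for building larger models assumes that better representations lead to better predictions for users. Jagadeesan et al. [JJSH23] showed that competition can break this link. In their model, providers build predictors on a shared representation, and users gravitate toward the provider that serves them best. When the representation improves, providers may stop differentiating, and users can end up with higher loss.

Their theory covers noiseless users and the class of all functions, with unequal reputations only for two providers. For logit users and linear predictors they give simulations. They ask when the equilibrium loss is monotone, and what happens for general function classes, general reputations, regression, and provider-specific representations. Since the effect is created by the way users move between providers, we study the question in the following form: *for which models of user choice is it safe to improve representations, whatever the task?*

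We give a complete answer for large markets, among anonymous rules that are continuous and sometimes beat a blind choice. Consider a user who picks provider $j$ with probability proportional to $w_je^{-\beta\ell_j}$, where $w_j$ is its reputation and $\ell_j$ is the loss it offers her. Ordinary logit fixes the sensitivity $\beta=1/c$. *Memoryless logit* draws $\beta$ from the exponential distribution with the same mean. Memoryless logit is safe, and no other rule is. We do not assume that a safe rule is a mixture of logits; this is part of the conclusion.

The intuition is that a market of logit users optimizes for the wrong population. If sensitivities have distribution $\pi$, then small providers act together as if they were serving users whose sensitivity has density proportional to $\Pr_\pi[\beta>t]$. For ordinary logit, these imagined users have sensitivity uniform on $[0,1/c]$, so on average they are half as discerning as the real ones. A better representation helps the imagined users, and this may come at the expense of the real users. The two populations coincide exactly when $\pi$ is exponential.

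We first prove the characterization (Section 3). Under memoryless logit, enlarging the function class multiplies the equilibrium social loss by at most $1/(1-B_c(h))$, where $h$ is the largest reputation and $B_c(h)\to0$ as $h\to0$ (Theorem 1). This holds for all function classes, all losses in $[0,1]$, and all coarse correlated equilibria. For every other continuous, informative rule, we construct a finite task with harmful equilibria in all large markets with equal reputations (Theorem 2).

We then turn to $m$ equally reputed providers and $0$–$1$ losses, allowing rules that are discontinuous or tailored to $m$ (Section 4). Every informative rule causes some harm. For $c<1$, memoryless logit has the best exponent in $m$ among rules whose users choose at least as accurately (Theorem 3).

Taken together, the phenomenon found in [JJSH23] does not depend on their particular choice model, and adding competitors does not remove it. A platform that observes losses and routes users by a softmax can remove it in large markets by randomizing the temperature.

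### 1.1 Related work

This work draws on research about *competing predictors* and about *aligning incentives with welfare*.

**Competing predictors.** The model descends from Ben-Porat and Tennenholtz [BT17, BT19], and the closest work is [JJSH23]. Einav and Rosenfeld [ER25] study best responses and welfare in classification markets. Raghavan [R24] studies diversity under competition in generative AI, including limits with many players. Wei, Shi and Zhang [WSZ26] give examples in which enlarging a pool of generative models lowers welfare, and they also discuss softmax choice. These works analyze particular choice or payoff rules, whereas we solve for the rule.

**Aligning incentives with welfare.** Hron et al. [HKJKD23] study softmax exposure games between content creators. Yao et al. [YLNWX23] bound the price of anarchy under logit choice, for a log-sum-exp welfare that counts the user's noise as utility. Our objective, as in [JJSH23], is the loss of the prediction that the user actually receives.

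Alignment can be obtained by redesigning rewards [KO11, Y+23, N26]. Here there are no rewards to design, because the same choice probabilities both pay the providers and serve the users. Our impossibility result for finite markets is in the spirit of Holmström's theorem on budget-balanced sharing [H82]. Our characterization is analogous to that of networks immune to the informational Braess paradox [AMMO18], and to the special role of CES demand in monopolistic competition [DS77, DM19].

**Techniques.** We use several classical ideas. The relation between expected ratios and log-optimality is familiar from portfolio theory [BC80]. Summing deviations to a fixed benchmark is a smoothness argument [R15]. Our separation step resembles Harsanyi's aggregation theorem [H55]. The exponential distribution is known to be the fixed point of the stationary-excess transform; see [PR11].

## 2 Model

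We use the model of [JJSH23], with a general loss and a general choice rule. A *task* consists of a distribution $\mathcal D$ over users $z$, a class $\mathcal F$ of predictors, and a measurable loss $\ell(f,z)\in[0,1]$. Its Bayes risk is $\inf_{f\in\mathcal F}\mathbb E\,\ell(f,z)$. An *improvement* replaces $\mathcal F$ by a class $\mathcal F'\supseteq\mathcal F$. Examples are adding features to a linear model, and refining the representation on which unrestricted predictors act.

There are $m\ge2$ providers with reputations $w_j>0$ that sum to one. We write $h=\max_jw_j$.

**User decisions.** Given predictors $f_1,\dots,f_m$, user $z$ faces the losses $\ell_j=\ell(f_j,z)$. Her *menu* is the distribution $\nu=\sum_jw_j\delta_{\ell_j}$. A *choice rule* $P$ assigns to each menu $\nu$ a distribution $P(\cdot\mid\nu)$ on the support of $\nu$. The user draws a loss level from $P(\cdot\mid\nu)$ and breaks ties by reputation, so she picks provider $j$ with probability
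$$w_j\,\frac{P(\ell_j\mid\nu)}{\nu(\ell_j)}.$$
For fixed $m$ and equal reputations, every map from loss vectors to choice probabilities that treats providers symmetrically has this form.

The user's expected loss, and the expected loss of a blind choice by reputation, are
$$C(\nu)=\sum_l l\,P(l\mid\nu),\qquad M(\nu)=\sum_l l\,\nu(l).$$
For our negative results we fix a finite set of loss levels $\Lambda\subset[0,1]$ that contains $0$ and $1$. A rule is *continuous* if $\nu\mapsto P(\cdot\mid\nu)$ is continuous on the simplex $\Delta(\Lambda)$. It is *informative* if $C(\nu)<M(\nu)$ for some $\nu\in\Delta(\Lambda)$.

**Logit rules.** For a menu $\nu$ and $\beta\in\mathbb R$, let
$$A_\nu(\beta)=\sum_l\nu(l)e^{-\beta l},\qquad \nu_\beta(l)=\frac{\nu(l)e^{-\beta l}}{A_\nu(\beta)}.$$
A distribution $\pi$ on $[0,\infty)$ defines the *mixed logit* rule $P_\pi(\cdot\mid\nu)=\mathbb E_{\beta\sim\pi}[\nu_\beta]$ (see [MT00]). This rule is continuous, and we write $C_\pi$ for its expected loss. The logit model of [JJSH23] is the case $\pi=\delta_{1/c}$. *Memoryless logit* with parameter $c\in(0,\infty)$ is the case where $\pi$ has density $ce^{-c\beta}$, and we then write the subscript $c$ in place of $\pi$.

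Suppose that losses are $0$ or $1$ and that the correct providers have total reputation $q$. A mixed logit user then finds a correct provider with probability
$$B_\pi(q)=\mathbb E_{\beta\sim\pi}\left[\frac{qe^\beta}{1-q+qe^\beta}\right].$$

**Model-provider incentives.** The utility of a provider is the probability that a random user picks it. An *equilibrium* is a coarse correlated equilibrium: a distribution over profiles under which no provider gains by switching to a fixed predictor. Pure and mixed Nash equilibria are special cases.

**Quality of market outcome for users.** The *social loss* $\mathsf{SL}$ is the expectation of $C(\nu)$ over the user and the profile.

A *refinement instance* has finitely many user types, finitely many outputs, losses in $\Lambda$, and a representation $x(z)$ that takes at most three values. Its *coarse* class consists of the constant predictors, and its *fine* class consists of all functions of $x$. We require the fine class to have strictly smaller Bayes risk.

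The *harm* $\Delta_m(P)$ is the supremum of $\max(\mathsf{SL}_{\rm fine}-\mathsf{SL}_{\rm coarse},0)$. The supremum is over refinement instances and over symmetric mixed Nash equilibria of the two games, with $m$ equally reputed providers. This narrow definition makes our lower bounds stronger. Our upper bounds apply to all improvements and all equilibria.

## 3 Characterization of Monotonicity in Large Markets

We begin with an example in which ordinary logit causes harm however large the market is (Section 3.1). We then show that memoryless logit is safe (Section 3.2) and that no other continuous, informative rule is (Section 3.3). Section 3.4 allows providers to hold different representations.

### 3.1 Simple example of non-monotonicity in a large market

Let users follow ordinary logit with $e^{1/c}=9$. There is one mainstream output and there are four niche outputs. A user has loss $0$ on the outputs she accepts and loss $1$ on the others.

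| Group | Mass | Accepts mainstream | Niche outputs accepted |
|---|---|---|---|
| 1 | $5/12$ | yes | two, uniformly at random |
| 2 | $1/12$ | no | one, uniformly at random |
| 3 | $1/2$ | no | all four |

Suppose that providers know nothing about the user and spread evenly over the niche outputs. A small provider that switches to the mainstream output multiplies its share by
$$\tfrac5{12}\cdot\tfrac95+\tfrac1{12}\cdot\tfrac13+\tfrac12\cdot\tfrac19=\tfrac56,$$
so it does not switch. The social loss is $\frac5{12}\cdot\frac1{10}+\frac1{12}\cdot\frac14=\frac1{16}$.

Now let the representation reveal whether the user is in group 3. Suppose that all providers offer niche outputs to group 3 and the mainstream output to everyone else. A small provider that offers a niche output to groups 1 and 2 multiplies its share of them by $\frac56\cdot\frac59+\frac16\cdot3=\frac{26}{27}$, so again it does not switch. Group 2 is no longer served, and the social loss is $\frac1{12}$.

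The Bayes risk has fallen from $13/48$ to $1/12$, while the social loss has risen by a third. By Lemma 8, these two social losses are the limits of all equilibria as $h\to0$.

### 3.2 Monotonicity under memoryless logit

For a finitely supported distribution $\mu$ on $\mathcal F$, let $\mu_z$ be the law of $\ell(f,z)$ for $f\sim\mu$. Define
$$\mathsf{OPT}_\pi(\mathcal F)=\inf_\mu\ \mathbb E_z\,C_\pi(\mu_z).$$
This is the least social loss available, under the rule $P_\pi$, to a planner who chooses the number of providers, their reputations and their predictors. It cannot increase when $\mathcal F$ grows.

**Theorem 1.** *Let users follow memoryless logit with parameter $c$. For every task, all reputations and every equilibrium,*
$$\mathsf{OPT}_c(\mathcal F)\ \le\ \mathsf{SL}\ \le\ \frac{\mathsf{OPT}_c(\mathcal F)}{1-B_c(h)}.$$
*Hence, if $\mathcal F\subseteq\mathcal F'$ and $\mathsf{SL},\mathsf{SL}'$ are the social losses of any equilibria for these classes, then*
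$$\mathsf{SL}'\le\frac{\mathsf{SL}}{1-B_c(h)}\qquad\text{and}\qquad \mathsf{SL}'-\mathsf{SL}\le B_c(h).$$
*Moreover, $B_c(h)\le (h^c-ch)/(1-c)$ for $c\ne1$, and $B_1(h)\le h\log(e/h)$.*

The error is multiplicative and does not depend on the task. Along any sequence of classes $\mathcal F_N$, the equilibrium loss therefore follows the scaling curve $N\mapsto\mathsf{OPT}_c(\mathcal F_N)$ with a relative error that is uniform in $N$, even if the loss tends to zero.

The benchmark also retains the benefit of variety. For any $f_1,\dots,f_n\in\mathcal F$, applying Lemma 1 to their uniform mixture gives
$$\mathsf{OPT}_c(\mathcal F)\le\mathbb E\big[\min_{i\le n}\ell(f_i,z)\big]+c\log n.$$
In particular, $\mathsf{OPT}_c(\mathcal F)$ is at most the Bayes risk.

Theorem 1 follows from a description of what any mixed logit market optimizes. If $\pi$ has mean $\bar\beta\in(0,\infty)$, its *stationary-excess distribution* $\tilde\pi$ has density $\Pr_\pi[\beta>t]/\bar\beta$ on $t\ge0$.

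**Proposition 1.** *Let users follow $P_\pi$, where $\pi$ has finite positive mean. Take any equilibrium of any task, and let $\mathsf{SL}_{\tilde\pi}$ be the social loss that the same predictors would give to users who follow $P_{\tilde\pi}$. Then*
$$\big(1-B_{\tilde\pi}(h)\big)\,\mathsf{SL}_{\tilde\pi}\ \le\ \mathsf{OPT}_{\tilde\pi}(\mathcal F)\ \le\ \mathsf{SL}_{\tilde\pi}.$$

The reason is that the share of a small provider is its marginal contribution to $\mathbb E\log A_\nu(\beta)$. The derivative of $-\log A_\nu(\beta)$ in $\beta$ is the loss of a user with sensitivity $\beta$. So the market weighs all sensitivities below a user's own.

The proposition also shows that Theorem 1 is robust. Since $|C_\pi-C_{\tilde\pi}|\le d_{\rm TV}(\pi,\tilde\pi)$, an improvement raises the true social loss by at most $B_{\tilde\pi}(h)+2d_{\rm TV}(\pi,\tilde\pi)$. The proofs are in Appendix A.

### 3.3 Non-monotonicity under every other rule

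**Theorem 2.**

*(a) Let $P$ be a continuous, informative rule on $\Lambda$ that is not memoryless logit for any $c$. Then there are a refinement instance and $\delta>0$ such that, for all sufficiently large $m$, the games with $m$ equally reputed providers have symmetric mixed Nash equilibria with*
$$\mathsf{SL}_{\rm fine}\ge\mathsf{SL}_{\rm coarse}+\delta.$$
*Consequently, a continuous, informative rule satisfies $\Delta_m(P)\to0$ if and only if it is memoryless logit.*

*(b) Let $P=P_\pi$, where $\pi$ is neither exponential nor $\delta_0$. Then there are a refinement instance with $0$–$1$ losses and $\delta,h_0>0$ such that the same inequality holds for all reputations with $h\le h_0$ and all pairs of equilibria.*

Part (b) covers the logit model of [JJSH23] for every noise level $c>0$.

The proof rests on *traps*. These are populations on which no single provider wants to change its predictor, although users would gain if all providers changed. Any trap can be turned into a harmful refinement. We pool it with other users whose demand pulls the market out of the trap, and then let the new representation separate the two populations.

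If a rule has no traps, a separating hyperplane shows that private and social gains are proportional to first order, with a single constant $c$ for all menus. Along the curve of menus $\nu_\beta$, this says informally that $y(\beta)=C(\nu_\beta)$ satisfies
$$y'(\beta)=c\,\big(y(\beta)-M(\nu_\beta)\big).$$
The only bounded solution has $y(0)=\int_0^\infty ce^{-c\beta}M(\nu_\beta)\,d\beta$, which is the loss under memoryless logit. Appendix B carries out this argument without assuming differentiability.

### 3.4 Generalization to heterogeneous representations

Suppose that provider $j$ chooses from its own class $\mathcal F_j$. Define $\mathsf{OPT}_c(\mathcal F_1,\dots,\mathcal F_m)$ as before, with the infimum restricted to mixtures $\mu=\sum_jw_j\mu_j$ in which $\mu_j$ is finitely supported on $\mathcal F_j$.

**Proposition 2.** *Let users follow memoryless logit with parameter $c$, and let $h<1/4$. At every equilibrium,*
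$$\mathsf{OPT}_c(\mathcal F_1,\dots,\mathcal F_m)\le\mathsf{SL}\le\frac{\mathsf{OPT}_c(\mathcal F_1,\dots,\mathcal F_m)}{1-B_c(4h)}.$$

So when any subset of providers improves its representations, the social loss grows by a factor of at most $1/(1-B_c(4h))$. The proof is in Appendix A.

## 4 Limits to Monotonicity in Finite Markets

The error term in Theorem 1 decays slowly when $c$ is small, that is, when users choose accurately. We show that no rule avoids this.

Let $\Lambda=\{0,1\}$ and let the $m$ providers have equal reputations. The *accuracy curve* $b(q)$ of a rule is the probability that the user picks a correct provider when each provider is independently correct with probability $q$. In this section rules need not be continuous, and we call a rule informative if $b(q)>q$ for some $q$.

**Theorem 3.**

*(a) For every $m\ge2$, every informative rule $P$ has $\Delta_m(P)>0$.*

*(b) Fix $c\in(0,1)$. For each $m$, let $R_m$ be any rule, with accuracy curve $b_m$. If $\liminf_m b_m(1/2)\ge B_c(1/2)$, then*
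$$\Delta_m(R_m)\ge m^{-c-o(1)}.$$
*Memoryless logit satisfies this hypothesis, and $\Delta_m(P_c)\le m^{-c}/(1-c)$.*

*(c) For the noiseless rule, which always picks a provider of least loss, $\liminf_m\Delta_m>0$.*

Part (a) holds because the accuracy curve of a finite market is a polynomial, and $B_c$ is not. For part (b), a nearly safe rule must be close to memoryless logit, so its accuracy curve cannot fall much faster than $q^c$ as $q$ decreases. Below $q\approx1/m$, however, the curve must fall at least linearly, because usually no provider is correct. This mismatch creates a trap of size about $m^{-c}$. The proof is in Appendix C.

## 5 Discussion of Model Assumptions

### 5.1 Assumptions on user decisions

Memoryless logit can describe a router that draws a fresh temperature for each request. It can also describe learning with churn. A user who runs exponential weights from the reputation prior for time $\beta$ makes a logit choice with sensitivity $\beta$. If users are replaced at a constant rate $c$, then in the steady state their time in the market is exponentially distributed.

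We assume that all users follow the same rule, so sensitivity is independent of $z$. We also assume that the rule sees providers only through the menu. Priority orders among named providers are outside our results.

### 5.2 Assumptions on tasks and representations

Our monotonicity statements concern improvements that discard no predictor. For classes that are not nested, Theorem 1 says to compare $\mathsf{OPT}_c$ rather than the Bayes risk.

Our counterexamples let a user accept several outputs, as in recommendation or generation. We do not claim uniqueness for narrower families of tasks, such as single-label classification with unrestricted predictors.

### 5.3 Assumptions on equilibria

Theorem 1 and Theorem 2(b) apply to all equilibria. Theorem 2(a) and Theorem 3 exhibit harmful symmetric Nash equilibria, and do not exclude other equilibria that behave better. If an infinite class has no exact equilibrium, the proof of Theorem 1 still gives $(1-B_c(h))\,\mathsf{SL}\le\mathsf{OPT}_c(\mathcal F)+c\varepsilon$ whenever the providers' gains from deviating sum to at most $\varepsilon$.

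## 6 Discussion

Whether better representations are guaranteed to reach users depends on how users choose. Among continuous, informative rules, the guarantee holds in large markets only for memoryless logit, and there it comes with asymptotically efficient equilibria. In finite markets with $0$–$1$ losses, accurate choice and safe scaling are in conflict, and for $c<1$ memoryless logit attains the best exponent.

It would be useful to measure how far real sensitivity distributions are from their stationary-excess distributions, since this distance bounds the harm in large mixed logit markets. It also remains open to characterize safe rules when providers set prices, or when the rule may treat providers asymmetrically.

## References

[AMMO18] D. Acemoglu, A. Makhdoumi, A. Malekian, A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 2018.

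[BC80] R. Bell, T. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 1980.

[BT17] O. Ben-Porat, M. Tennenholtz. Best response regression. *NeurIPS*, 2017.

[BT19] O. Ben-Porat, M. Tennenholtz. Regression equilibrium. *EC*, 2019.

[DM19] S. Dhingra, J. Morrow. Monopolistic competition and optimum product diversity under firm heterogeneity. *Journal of Political Economy*, 2019.

[DS77] A. Dixit, J. Stiglitz. Monopolistic competition and optimum product diversity. *American Economic Review*, 1977.

[ER25] O. Einav, N. Rosenfeld. A market for accuracy: Classification under competition. *ICML*, 2025.

[H55] J. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy*, 1955.

[H82] B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 1982.

[HKJKD23] J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus, S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023.

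[JJSH23] M. Jagadeesan, M. I. Jordan, J. Steinhardt, N. Haghtalab. Improved Bayes risk can yield reduced social welfare under competition. *NeurIPS*, 2023. arXiv:2306.14670.

[KO11] J. Kleinberg, S. Oren. Mechanisms for (mis)allocating scientific credit. *STOC*, 2011.

[MT00] D. McFadden, K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

[N26] Y. Nakajima. The shared discovery paradox: How a one-answer rule turns better information into worse search. arXiv:2607.18045, 2026.

[PR11] E. Peköz, A. Röllin. New rates for exponential approximation and the theorems of Rényi and Yaglom. *Annals of Probability*, 2011.

[R15] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

[R24] M. Raghavan. Competition and diversity in generative AI. arXiv:2412.08610, 2024.

[WSZ26] X. Wei, M. Shi, X. Zhang. Market games for generative models: Equilibria, welfare, and strategic entry. arXiv:2602.17787, 2026.

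[Y+23] F. Yao, C. Li, K. A. Sankararaman, Y. Liao, Y. Zhu, Q. Wang, H. Wang, H. Xu. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893, 2023.

[YLNWX23] F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971, 2023.

## Appendix A: Proofs for Sections 3.2 and 3.4

### A.1 Three lemmas

**Lemma 1.** *If $\pi$ has mean $\bar\beta\in(0,\infty)$, then for every menu $\nu$ and every $q\in[0,1]$,*
$$\mathbb E_\pi[-\log A_\nu(\beta)]=\bar\beta\,C_{\tilde\pi}(\nu),\qquad \mathbb E_\pi[\log(1-q+qe^\beta)]=\bar\beta\,B_{\tilde\pi}(q).$$
*For memoryless logit, $\tilde\pi=\pi$, and so $C_c(\nu)=-c\,\mathbb E\log A_\nu(\beta)$.*

*Proof.* Suppose that $\varphi(0)=0$ and that $\varphi'$ is bounded and continuous. By Fubini's theorem,
$$\mathbb E_\pi\varphi(\beta)=\int_0^\infty\varphi'(t)\Pr\nolimits_\pi[\beta>t]\,dt=\bar\beta\,\mathbb E_{\tilde\pi}\varphi'(\beta).$$
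The derivative of $-\log A_\nu(\beta)$ is $M(\nu_\beta)$, and the derivative of $\log(1-q+qe^\beta)$ is $qe^\beta/(1-q+qe^\beta)$. For the exponential distribution, $\Pr[\beta>t]/\bar\beta=ce^{-ct}$. ∎

Next, fix finitely supported distributions $\mu_1,\dots,\mu_m$ over predictors, and put $\mu=\sum_jw_j\mu_j$. Fix also a profile, a user $z$ with menu $\nu$, and a sensitivity $\beta\ge0$. Write $A=A_\nu(\beta)$ and $Z=A_{\mu_z}(\beta)$.

Let $T$ be the sum over $j$ of the probability that this user picks $j$ after $j$ alone switches to a predictor drawn from $\mu_j$. Market shares sum to one, so at any equilibrium under a mixed logit rule,
$$\mathbb E\,T\le1.\tag{1}$$
Here the expectation is over the profile, $z$ and $\beta$.

**Lemma 2.** *(i) If all $\mu_j$ are equal, then $T\ge Z/(A+h(1-A))$. (ii) In general,*
$$T-1\ge\log\frac Z{A+4h(1-A)}.$$

*Proof.* Let $a_j=e^{-\beta\ell_j}$ and $Z_j=\mathbb E_{g\sim\mu_j}e^{-\beta\ell(g,z)}$, so that $A=\sum_jw_ja_j$ and $Z=\sum_jw_jZ_j$. After provider $j$ switches, the logit denominator is at most $A+w_j(1-a_j)$. Jensen's inequality with weights $w_jZ_j/Z$ gives
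$$T\ge\sum_j\frac{w_jZ_j}{A+w_j(1-a_j)}\ge\frac Z{A+r},\qquad r=\frac1Z\sum_jw_j^2Z_j(1-a_j).$$
If all $Z_j$ equal $Z$, then $r\le h(1-A)$. This proves (i).

In general, $r\le h\min\{1,(1-A)/Z\}$. If $A\le3/4$ or $Z\ge1/4$, then $r\le4h(1-A)$, and (ii) follows from $T-1\ge\log T$. Otherwise $Z/A<1/3$, so the right side of (ii) is less than $-1$. ∎

The last lemma makes the error multiplicative.

**Lemma 3.** *Let $\pi$ have finite positive mean, let $\eta\in(0,1)$, and let $\nu$ be a menu. Put $\psi(\beta)=-\log A_\nu(\beta)$ and $\kappa(s)=\log(1-\eta+\eta e^s)$. Then*
$$\mathbb E_\pi\,\kappa(\psi(\beta))\le B_{\tilde\pi}(\eta)\,\mathbb E_\pi\,\psi(\beta).$$

*Proof.* The function $\kappa$ is convex, $\psi$ is concave, both vanish at $0$, and $0\le\psi(\beta)\le\beta$. It follows that $\kappa(\psi(\beta))\le\psi(\beta)\kappa(\beta)/\beta$ for $\beta>0$. It also follows that $\psi(\beta)/\beta$ is nonincreasing and $\kappa(\beta)/\beta$ is nondecreasing.

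Let $\pi^*(d\beta)=\beta\,\pi(d\beta)/\bar\beta$. By Chebyshev's association inequality,
$$\mathbb E_\pi\kappa(\psi)\le\bar\beta\,\mathbb E_{\pi^*}\!\left[\frac{\psi(\beta)}\beta\cdot\frac{\kappa(\beta)}\beta\right]\le\bar\beta\,\mathbb E_{\pi^*}\!\left[\frac{\psi(\beta)}\beta\right]\mathbb E_{\pi^*}\!\left[\frac{\kappa(\beta)}\beta\right]=\mathbb E_\pi[\psi]\cdot\frac{\mathbb E_\pi[\kappa(\beta)]}{\bar\beta}.$$
The last factor equals $B_{\tilde\pi}(\eta)$ by Lemma 1. ∎

### A.2 Proofs of the upper bounds

*Proof of Propositions 1 and 2.* Every profile defines a feasible mixture $\sum_jw_j\delta_{f_j}$. This gives the lower bounds on the social loss.

For the upper bounds, fix any feasible $\mu$. For Proposition 1, take all $\mu_j=\mu$ and $\eta=h$. For Proposition 2, write $\mu=\sum_jw_j\mu_j$ and take $\eta=4h$. In both cases, (1), Lemma 2 and the inequality $T-1\ge\log T$ give
$$\mathbb E\log Z\le\mathbb E\log\big(A+\eta(1-A)\big)=\mathbb E[-\psi+\kappa(\psi)].$$
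Applying Lemma 3 for each profile and user, we obtain
$$\big(1-B_{\tilde\pi}(\eta)\big)\,\mathbb E\psi\le\mathbb E[-\log Z].$$
By Lemma 1, $\mathbb E\psi=\bar\beta\,\mathsf{SL}_{\tilde\pi}$ and $\mathbb E[-\log Z]=\bar\beta\,\mathbb E_zC_{\tilde\pi}(\mu_z)$. Divide by $\bar\beta$ and take the infimum over $\mu$. For Proposition 2, use $\tilde\pi=\pi$. ∎

*Proof of Theorem 1.* The first display is Proposition 1 with $\tilde\pi=\pi$. If $\mathcal F\subseteq\mathcal F'$, then
$$(1-B_c(h))\,\mathsf{SL}'\le\mathsf{OPT}_c(\mathcal F')\le\mathsf{OPT}_c(\mathcal F)\le\mathsf{SL}.$$
The additive bound follows because $\mathsf{SL}'\le1$. Finally,
$$B_c(h)\le\int_0^\infty ce^{-c\beta}\min\{1,he^\beta\}\,d\beta,$$
and this integral equals the stated expressions. ∎

## Appendix B: Proofs for Sections 3.1 and 3.3

A menu in $\Delta(\Lambda)$ is *interior* if it has full support, and *rational* if its weights are rational. Two interior menus are *close* if $\nu(l)/3<\nu'(l)<3\nu(l)$ for all $l$. For a rule $Q$ with expected loss $C$, and an interior menu $\nu$, define
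$$G(\nu,\nu')=\sum_l\frac{\nu'(l)}{\nu(l)}\,Q(l\mid\nu)-1,\qquad W(\nu,\nu')=C(\nu)-C(\nu').$$
The quantity $G$ is the relative gain of one small provider that moves from $\nu$ to $\nu'$. The quantity $W$ is the user's gain when the whole market moves. Note that $G(\nu,\nu)=0$, and that $G<2$ on close pairs.

A *trap of value $V>0$* is a finitely supported distribution over close pairs of rational menus with $\mathbb E\,G<0$ and $\mathbb E\,W=V$.

### B.1 From traps to harmful refinements

A *block instance* is specified by finitely many groups $i$. Group $i$ has a mass $p_i>0$, a representation value $x_i$, and two rational interior menus $\nu_i^1,\nu_i^2$. Let $N$ be a common denominator of all the menu weights. Choose maps $L_i^k:\mathbb Z_N\to\Lambda$ that send the uniform distribution to $\nu_i^k$.

A user is a pair $(i,\omega)$, where $i$ has distribution $p$ and $\omega$ is independent and uniform in $\mathbb Z_N$. Her representation is $x_i$. The outputs are the pairs $(k,\theta)\in\{1,2\}\times\mathbb Z_N$, and output $(k,\theta)$ gives her the loss $L_i^k(\theta+\omega)$.

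In the fine game, a *cell* is the set of groups with a given representation value. In the coarse game, all groups form one cell. A *plan* assigns a block $k\in\{1,2\}$ to each cell, and we write $k_i$ for the block assigned to group $i$. A provider *follows* the plan by drawing $\theta$ uniformly and giving group $i$ the output $(k_i,\theta)$.

A plan is *stable for $Q$* if, in every cell,
$$\sum_{i\in\text{cell}}p_i\,G(\nu_i^{k_i},\nu_i^{3-k_i})<0.$$
Its *$Q$-loss* is $\sum_ip_iC(\nu_i^{k_i})$.

For any rule $P$, define the smoothed rule $\bar P_m(\cdot\mid\nu)=\mathbb E\,P(\cdot\mid\hat\nu)$, where $\hat\nu$ is the empirical distribution of $m$ independent draws from $\nu$. It is polynomial in $\nu$, and hence continuous. If $P$ is continuous, then $\bar P_m\to P$ pointwise by the law of large numbers.

**Lemma 4.** *Let $m$ equally reputed providers face the rule $P$. If a plan is stable for $\bar P_m$, then it is a Nash equilibrium for all providers to follow it independently. The social loss is the plan's $\bar P_m$-loss.*

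*Proof.* When all providers follow the plan, each user $(i,\omega)$ sees independent losses with law $\nu=\nu_i^{k_i}$. This gives the social loss.

By symmetry, $\bar P_m(l\mid\nu)$ equals $m\nu(l)$ times the probability that provider 1 is picked, given that its loss is $l$. A provider that offers loss $l$ is therefore picked with probability $\bar P_m(l\mid\nu)/(m\nu(l))$.

Consider any fixed predictor, and let $k_i'$ be the block it uses on group $i$. As $\omega$ varies, its loss has law $\nu_i^{k_i'}$. Its utility against providers who follow the plan is thus
$$\frac1m\Big(1+\sum_ip_i\,G(\nu_i^{k_i},\nu_i^{k_i'})\Big),$$
where $G$ is computed for $\bar P_m$. Since $k_i'$ is constant on cells, stability bounds this by $1/m$, which is the utility of following the plan. ∎

Now let $Q$ be continuous, with $\rho=\max_\nu\,(M(\nu)-C(\nu))>0$. There is a close rational pair $(\sigma,\sigma')$ with
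$$G(\sigma,\sigma')<-\rho/3,\qquad M(\sigma')>M(\sigma).\tag{2}$$
To see this, choose an interior $\sigma$ with $M(\sigma)-C(\sigma)>2\rho/3$, and put $\sigma'(l)=\sigma(l)\big(1+\frac12(l-M(\sigma))\big)$. This pair is close. It satisfies $G(\sigma,\sigma')=\frac12(C(\sigma)-M(\sigma))$ and $M(\sigma')-M(\sigma)=\frac12\mathrm{Var}(\sigma)>0$. All the conditions are open, so we may perturb the pair to be rational.

**Lemma 5.** *Suppose that $Q$ has a trap of value $V$, and let $\delta<\rho V/9$. Then some block instance is a refinement instance and has a coarse plan and a fine plan, both stable for $Q$, such that the $Q$-loss of the fine plan exceeds that of the coarse plan by more than $\delta$.*

*Proof.* Let $s=\rho/9$, and let $\tau>0$ be small. Use the following three cells.

| Cell | Mass | Menus $(\nu^1,\nu^2)$ | Block in the fine plan |
|---|---|---|---|
| 1 | $s$ | $(\nu,\nu')$, distributed as in the trap | 1 |
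| 2 | $1-s-\tau$ | $(\sigma',\sigma)$ | 2 |
| 3 | $\tau$ | $(\sigma,\sigma')$ | 1 |

The fine plan is stable, by the definition of a trap and by (2).

The coarse plan uses block 2. Its stability sum is at most $2(s+\tau)-(1-s-\tau)\rho/3$. At $\tau=0$ this is at most $2\rho/9-8\rho/27<0$, because $\rho\le1$. So the coarse plan is stable for small $\tau$.

The difference between the two losses is $sV+\tau W(\sigma,\sigma')\ge sV-\tau$, which exceeds $\delta$ for small $\tau$.

Finally, every output in block $k$ has risk $M(\nu_i^k)$ on group $i$. By (2), block 2 is strictly better in cell 2 and block 1 is strictly better in cell 3. No constant predictor is optimal, so the fine class has strictly smaller Bayes risk. ∎

### B.2 Rules without large traps

**Lemma 6.** *Let $Q$ be continuous and informative, and let $\varepsilon\ge0$. If $Q$ has no trap of value greater than $\varepsilon$, then there is $\lambda\ge0$ such that*
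$$W(\nu,\nu')\le\lambda\,G(\nu,\nu')+\varepsilon\quad\text{for all close pairs }(\nu,\nu').\tag{3}$$

*Proof.* Let $K\subset\mathbb R^2$ be the convex hull of the points $(G,W)$ given by close rational pairs. By assumption, $K$ is disjoint from the open convex set $O=(-\infty,0)\times(\varepsilon,\infty)$. So there is a nonzero linear function $\alpha_1G+\alpha_2W$ whose supremum over $K$ is at most its infimum over $O$.

This infimum is finite, which forces $\alpha_1\le0\le\alpha_2$, and it equals $\alpha_2\varepsilon$. If $\alpha_2=0$, then $G\ge0$ on $K$, contrary to (2). Hence (3) holds for rational pairs with $\lambda=-\alpha_1/\alpha_2$. It extends to all close pairs by continuity. ∎

**Lemma 7.** *Let a continuous rule $Q$ satisfy (3) with $\lambda,\varepsilon\ge0$.*

*(i) If $\lambda>0$ and $0<t\le\min\{1,1/\lambda\}$, then for every interior $\nu$,*
$$|C(\nu)-C_\lambda(\nu)|\le5t+\frac\varepsilon{\lambda t}.$$

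*(ii) If $\varepsilon=0$, then $\lambda>0$ and $Q$ is memoryless logit with parameter $\lambda$.*

*Proof.* (i) Let $G_\lambda,W_\lambda$ denote $G,W$ for memoryless logit with parameter $\lambda$, and put $D=C-C_\lambda$. Let $U=A_{\nu'}(\beta)/A_\nu(\beta)$, where $\beta$ is exponential with rate $\lambda$. The definition of $P_\lambda$ and Lemma 1 give
$$G_\lambda(\nu,\nu')=\mathbb E[U-1],\qquad W_\lambda(\nu,\nu')=\lambda\,\mathbb E\log U.\tag{4}$$

We apply (3) to the tilted menu $\nu'=\nu_u$, where $|u|\le1$. The ratio $r_l(u)=\nu_u(l)/\nu(l)$ lies in $[e^{-|u|},e^{|u|}]$. So the pair is close, and $|\log U|\le|u|$. Since $e^y-1-y\le y^2$ for $|y|\le1$, equation (4) gives
$$W_\lambda\ge\lambda G_\lambda-\lambda u^2.\tag{5}$$

Next, $r_l'(0)=-(l-M(\nu))$. Also $r_l''(u)=\big((l-M(\nu_u))^2-\mathrm{Var}(\nu_u)\big)r_l(u)$, which is at most $e$ in absolute value. By Taylor's theorem,
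$$\big|G(\nu,\nu_u)+u\,(C(\nu)-M(\nu))\big|\le2u^2.$$
The same estimate holds for $G_\lambda$ and $C_\lambda$. Subtracting the two,
$$G-G_\lambda\le-uD(\nu)+4u^2.\tag{6}$$

We have $D(\nu)-D(\nu_u)=W-W_\lambda$. Combining this with (3), (5) and (6),
$$D(\nu_u)\ge(1+\lambda u)\,D(\nu)-(5\lambda u^2+\varepsilon).$$
The map $\nu\mapsto\nu_u$ is a bijection of the interior menus, and $|D|\le1$. Taking $u=t$ and the supremum over interior $\nu$ gives $\lambda t\sup D\le5\lambda t^2+\varepsilon$. Taking $u=-t$ and the infimum, and using $1-\lambda t\ge0$, gives $\lambda t\inf D\ge-(5\lambda t^2+\varepsilon)$. This proves (i).

(ii) Closeness is symmetric. So if $\lambda=0$, then (3) makes $C$ locally constant on the interior, and therefore constant on the simplex by continuity. This contradicts $C(\delta_0)=0$ and $C(\delta_1)=1$. Hence $\lambda>0$, and letting $t\to0$ in (i) gives $C=C_\lambda$ on the interior.

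Fix an interior $\nu$ and a vector $d$ with $\sum_ld(l)=0$. Let $\nu'=\nu+ud$ for small $|u|$. By (3) and (4),
$$\lambda G\ge W=W_\lambda=\lambda G_\lambda+O(u^2).$$
Both $G$ and $G_\lambda$ are linear in $u$, and $u$ may have either sign, so $G=G_\lambda$. Since $d$ was arbitrary, $(Q(l\mid\nu)-P_\lambda(l\mid\nu))/\nu(l)$ does not depend on $l$. Both rules give probability distributions, so this constant is zero. Continuity extends $Q=P_\lambda$ to the whole simplex. ∎

*Proof of Theorem 2(a).* By Lemma 6 with $\varepsilon=0$ and Lemma 7(ii), the rule $P$ has a trap of some value $V>0$. Apply Lemma 5 with $Q=P$ and $\delta=\rho V/10$.

The resulting conditions are finitely many strict inequalities in the values of $P$ at finitely many menus. They therefore also hold for $\bar P_m$ when $m$ is large. Lemma 4 gives the two equilibria. Conversely, Theorem 1 gives $\Delta_m(P_c)\le B_c(1/m)\to0$. ∎

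### B.3 All equilibria under mixed logit

**Lemma 8.** *Let users follow $P_\pi$ with $\pi\ne\delta_0$, and let the losses be $0$ or $1$. Let $\mu$ be finitely supported on $\mathcal F$, and put $Z=A_{\mu_z}(\beta)$. Suppose that $\mathbb E[1/Z]<\infty$ and that*
$$\mathbb E\big[e^{-\beta\ell(f,z)}/Z\big]\le1\quad\text{for all }f\in\mathcal F.$$
*Then $\mathsf{SL}\to\mathbb E_zC_\pi(\mu_z)$ as $h\to0$, uniformly over markets and equilibria.*

*Proof.* Use the notation of Lemma 2, and put $A^+=A+h(1-A)$. By (1) and Lemma 2(i), $\mathbb E[Z/A^+]\le1$. The hypothesis gives $\mathbb E[A/Z]\le1$, and so $\mathbb E[A^+/Z]\le1+h\,\mathbb E[1/Z]$. Since $A^+$ and $Z$ are at most one,
$$\mathbb E(A^+-Z)^2\le\mathbb E\left[\frac{A^+}Z+\frac Z{A^+}-2\right]\le h\,\mathbb E[1/Z].$$

Let $q=\nu(0)$ be the total reputation of the correct providers. Then
$$A^+-Z=(1-e^{-\beta})\big(q+h(1-q)-\mu_z(0)\big).$$
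The sensitivity $\beta$ is independent of the user and the profile, and $\mathbb E(1-e^{-\beta})^2>0$. Hence $\mathbb E(q-\mu_z(0))^2=O(h)$. Finally, $\mathsf{SL}=1-\mathbb E\,B_\pi(q)$, and $B_\pi$ is uniformly continuous. ∎

In Section 3.1 we have $Z\ge1/9$, and the computations there verify the remaining hypothesis. (In the fine game, no deviation gains on group 3, where every provider is already correct.)

*Proof of Theorem 2(b).* On $\Lambda=\{0,1\}$, the rule $P_\pi$ is continuous. It is informative because $B_\pi(q)>q$ for $q\in(0,1)$.

If $\xi$ is an independent standard logistic variable, then $B_\pi(q)=\Pr[\xi-\beta\le\log\frac q{1-q}]$. The characteristic function of $\xi$ has no zeros, so $B_\pi$ determines $\pi$. Thus $P_\pi$ is not memoryless logit on $\{0,1\}$, and by Lemmas 6 and 7 it has a trap. Lemma 5 gives a coarse and a fine stable plan whose losses differ by a positive constant.

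For either plan, let $\mu$ be the strategy that follows it. On group $i$ we have $Z\ge\nu_i^{k_i}(0)>0$. For a predictor $f$ that uses the blocks $k_i'$, stability gives
$$\mathbb E\big[e^{-\beta\ell(f,z)}/Z\big]=1+\sum_ip_i\,G(\nu_i^{k_i},\nu_i^{k'_i})\le1.$$
By Lemma 8, the social losses of all equilibria of the two games converge to the losses of the two plans as $h\to0$. ∎

## Appendix C: Proofs for Section 4

*Proof of Theorem 3.* Identify a menu with $q=\nu(0)$. For a rule $P$ with accuracy curve $b$, the smoothed rule $Q=\bar P_m$ is continuous. It has $C(q)=1-b(q)$ and $\rho=\max_q(b(q)-q)$.

Suppose that $\rho>0$. By Lemmas 4 and 5, $Q$ has no trap of value greater than $9\Delta_m(P)/\rho$. By Lemma 6, for any $\varepsilon\ge9\Delta_m(P)/\rho$ there is $\lambda\ge0$ for which (3) holds.

Let $0<t\le1$ and $0<(1+t)q\le1/2$. The pair $(q,(1+t)q)$ is close, and
$$G=t\,b(q)-\frac{tq\,(1-b(q))}{1-q}\le t\,b(q).$$
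So (3) gives
$$b((1+t)q)\le(1+\lambda t)\,b(q)+\varepsilon.\tag{7}$$

**Part (a).** If $\Delta_m(P)=0$, we may take $\varepsilon=0$. Lemma 7(ii) then gives $b=B_\lambda$ for some $\lambda>0$. By Lemma 1, $B_\lambda(q)=\lambda\,\mathbb E\log(1-q+qe^\beta)$. Differentiating on $(0,1)$ gives
$$q(1-q)\,b'(q)=\lambda\,(b(q)-q).$$
But $b$ is a polynomial, and its degree $n$ is at least one because $b(0)=0$ and $b(1)=1$. The left side has degree $n+1$ and the right side has degree at most $n$. This is a contradiction.

**Part (b).** Suppose that, for some $\gamma\in(c,1)$, we have $\Delta_m(R_m)\le m^{-\gamma}$ along an infinite subsequence. We work along this subsequence. Since $B_c(1/2)>1/2$, the quantity $\rho$ is eventually bounded away from zero. So (3) holds with multipliers $\lambda_m\ge0$ and with $\varepsilon_m$ equal to a positive constant times $m^{-\gamma}$. Fix $c'\in(c,\gamma)$.

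*Step 1: the multipliers are eventually less than $c'$.* Suppose that $\lambda_m\ge c'$ infinitely often. For these $m$, apply Lemma 7(i) with $t=\sqrt{\varepsilon_m}/\max\{1,\lambda_m\}$. Since $B_\lambda(1/2)$ is strictly decreasing in $\lambda$,
$$b_m(1/2)\le B_{\lambda_m}(1/2)+(5+1/c')\sqrt{\varepsilon_m}\le B_{c'}(1/2)+o(1).$$
This contradicts the hypothesis, because $B_{c'}(1/2)<B_c(1/2)$. So for large $m$, inequality (7) holds with $c'$ in place of $\lambda$.

*Step 2: the accuracy is small near $q=1/m$.* We can write
$$b_m(q)=\sum_{n=1}^m\phi_n\binom mn q^n(1-q)^{m-n},\qquad\phi_n\in[0,1].$$
Comparing terms gives, for $q\le1/2$,
$$b_m(2q)\ge2(1-2q)^m\,b_m(q)\ge(2-4mq)\,b_m(q).$$
Let $q_0=(1-c')/(8m)$. Together with (7) for $t=1$, this yields
$$b_m(q)\le\frac{2\varepsilon_m}{1-c'}\quad\text{for all }0<q\le q_0.$$

*Step 3: the accuracy cannot grow fast enough.* Fix $t\in(0,1]$ so small that $c''=\log(1+c't)/\log(1+t)<\gamma$. Let $n$ be the least integer for which $q_1=\frac12(1+t)^{-n}\le q_0$. Then $(1+t)^n=O(m)$.

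By (7), the quantity $b_m(q)+\varepsilon_m/(c't)$ grows by a factor of at most $1+c't$ each time $q$ is multiplied by $1+t$. Therefore
$$b_m(1/2)\le(1+c't)^n\Big(b_m(q_1)+\frac{\varepsilon_m}{c't}\Big)=O(m^{c''-\gamma})\to0.$$
This contradicts the hypothesis. Hence, for every $\gamma>c$, we have $\Delta_m(R_m)>m^{-\gamma}$ for all large $m$.

For memoryless logit, $b_m(1/2)\to B_c(1/2)$ by the law of large numbers, and the upper bound on $\Delta_m(P_c)$ follows from Theorem 1.

**Part (c).** Here $b(q)=1-(1-q)^m$ and $\rho\ge1/4$. Suppose that $\Delta_m\to0$ along a subsequence, so that we may take $\varepsilon\to0$. Applying (3) to the pair $(1/2,1/4)$ gives
$$\lambda\,\big(b(1/2)-1/2\big)\le b(1/2)-b(1/4)+\varepsilon.$$
Hence $\lambda\to0$. Now (7) with $t=1$ and $q=1/(2m)$ gives
$$1-1/e\le b(1/m)\le1/2+o(1),$$
which is a contradiction. ∎
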